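# A Converse to Condition-M and Sharp Step Sizes for Two-step Fixed-point Proximity Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step fixed-point proximity algorithm (2SFPPA) of Li, Xu and Zhang solves multi-block separable convex problems by an extrapolated Gauss-Seidel sweep. It converges under Condition-M, which restricts the step sizes through the strictly block upper triangular part $U$ of the step-scaled Gram matrix $\Gamma$. We prove a converse that holds for every constraint matrix. If the step sizes still violate Condition-M after division by an absolute constant, then 2SFPPA diverges geometrically for some strongly convex quadratic objective. The constant is not computed. We then find the exact thresholds in the limit $\|\Gamma\|\to0$, again for every matrix. In this limit Condition-M asks for $\|U\|<1/2$. The true threshold is $1$ for convex problems with a saddle point, when complex variables are allowed. It is $\phi^{5/2}/2$ for strongly convex quadratic problems, where $\phi$ is the golden ratio. Consequently, the largest common step size that is safe for all convex problems with $s$ blocks, a saddle point and a constraint matrix of norm at most one is asymptotic to $2\pi/\log s$.

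## 1. Introduction

This paper concerns the step sizes that can be used in solving

$$\min\Big\{f(x):=\sum_{i=1}^s f_i(x_i):\ Ax:=\sum_{i=1}^sA_ix_i=b\Big\},\tag{1.1}$$

where each $f_i$ is proper, lower semicontinuous and convex on $\mathbb R^{n_i}$, and $A_i\in\mathbb R^{m\times n_i}$.

For $s\ge3$, the direct extension of the alternating direction method of multipliers (ADMM) can diverge [3]. Li, Xu and Zhang [8] restored convergence by extrapolating the blocks that have not yet been updated. Given step sizes $\alpha_j>0$, a penalty $\beta>0$ and a starting triple $(x^0,x^1,y^1)$, their 2SFPPA is

$$\begin{aligned}
x_j^{k+1}&=\operatorname{prox}_{\frac{\alpha_j}{\beta}f_j}\Big(x_j^k-\alpha_jA_j^\top\Big(\sum_{i<j}A_ix_i^{k+1}+A_jx_j^k+\sum_{i>j}A_i(2x_i^k-x_i^{k-1})-b+\frac{y^k}{\beta}\Big)\Big),\\
y^{k+1}&=y^k+\beta(Ax^{k+1}-b).
\end{aligned}\tag{1.2}$$

Their *implicit algorithm* has $A_jx_j^{k+1}$ in place of $A_jx_j^k$. Write

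$$B:=[\sqrt{\alpha_1}A_1\ \cdots\ \sqrt{\alpha_s}A_s],\qquad \Gamma:=B^\top B=U+\Delta+U^\top,$$

with $\Delta$ block diagonal and $U$ strictly block upper triangular. Let $D:=I-\Delta$ for 2SFPPA and $D:=I$ for the implicit algorithm. The convergence proof in [8] uses Condition-M of [7], which here reads

$$D\succ0,\qquad\|D^{-1/2}UD^{-1/2}\|<\tfrac12.\tag{1.3}$$

All matrix norms are spectral norms. Condition (1.3) forces $\|U\|<1/2$, and it holds whenever

$$\chi:=\|\Delta\|+2\|U\|<1.$$

For equal step sizes, $\chi<1$ is the explicit bound given for 2SFPPA in [8].

There are reasons to suspect that this bound is far too cautious. The successful experiments in [8] use $\alpha_i\|A_i\|^2\approx1$, which ignores $U$ altogether. The Jacobi-type primal-dual method [2] converges as soon as $\|\Gamma\|<1$, although it uses no fresh blocks. Finally, $U$ is nilpotent, so a large value of $\|U\|$ does not by itself produce a large eigenvalue.

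The sharpness results that we know for related methods are of a different kind. For the Jacobi-type method the optimal constant is $4/3$ [5], and only symmetric matrices are involved. Shehu [13] showed that the constant $1/2$ is optimal for the forward-reflected-backward method [9], whose linear case has the two-step form used in [8]. His example consists of two rotations and does not have the structure of (1.2). Oswald [11] showed that the logarithmic loss from triangular truncation really occurs in the convergence rate of successive over-relaxation. Sun and Ye [14] constructed slow instances for cyclic coordinate descent. Both works exhibit particular bad matrices. We know of no earlier necessary condition for (1.2) that matches (1.3) on every matrix.

We obtain three results.

First, Condition-M is necessary up to an absolute factor. There is a constant $C$, independent of $A$, $s$ and all dimensions, such that $\chi\ge C$ makes 2SFPPA diverge for some strongly convex quadratic objective (Theorem 3.4). Thus no structure of the constraint matrix permits more than a constant-factor gain, as long as the step sizes must work for all objectives.

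Second, we determine the sharp thresholds for both algorithms when $\|\Gamma\|$ is small. Let

$$\phi:=\tfrac{1+\sqrt5}{2},\qquad\kappa_*:=\tfrac12\phi^{5/2}=1.665\ldots$$

As $\|\Gamma\|\to0$, uniformly over all matrices, the threshold for $\|U\|$ tends to $1$ for convex problems with a saddle point. It tends to $\kappa_*$ for strongly convex quadratic problems (Theorems 4.1, 4.2 and 5.2). The counterexample above the threshold $1$ lets $A$ act on complex vectors, which amounts to replacing each $A_i$ by $\operatorname{diag}(A_i,A_i)$.

Third, over all matrices with $s$ blocks and $\|A\|\le1$, the largest safe common step size for these two classes is asymptotic to $2\pi/\log s$ and $\pi\phi^{5/2}/\log s$, respectively (Theorem 6.2). Condition-M gives $\pi/\log s$. For convex problems it can therefore be improved asymptotically by a factor of two, and by no more.

Section 2 expresses stability through a holomorphic matrix function, and Section 3 proves the converse. Sections 4 and 5 treat the convergent and divergent sides of the thresholds. Section 6 considers specific matrices, and Section 7 contains concluding remarks.

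## 2. A Spectral Characterization of Stability

In this section we reduce both algorithms to one recursion and describe its growing solutions.

Replace $x_i$ by $x_i/\sqrt{\alpha_i}$, $y$ by $y/\beta$, and $f_i$ by $f_i(\sqrt{\alpha_i}\,\cdot)/\beta$. With $r^k:=x^k-x^{k-1}$, both algorithms become

$$-p^k\in\partial f(x^k),\qquad p^k:=B^\top y^k+Dr^k-U(r^k-r^{k-1}),\qquad y^k-y^{k-1}=Bx^k-b.\tag{2.1}$$

These relations determine each iterate uniquely, block by block.

A *configuration* consists of one of the two algorithms, a partitioned matrix $A$ and step sizes $\alpha_i$. The letter $Q$ always denotes a real symmetric block diagonal matrix. For $f(x)=\frac12x^\top Qx$ with $Q\succ0$ and for $b=0$, recursion (2.1) is a linear iteration on $(x^{k-1},x^k,y^k)$. We call the configuration *stable* if the spectral radius of this iteration is at most one for every $Q\succ0$.

If a configuration is unstable, then for some $Q\succ0$ the state grows geometrically from almost every starting triple, as one sees by pairing it with a left eigenvector. Translation by a saddle point gives the same conclusion for every $b\in\operatorname{range}A$.

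Define

$$\mathbb H:=\{\zeta\in\mathbb C:\operatorname{Re}\zeta>\tfrac12\},\qquad\Psi(\zeta):=\zeta\Gamma+\zeta^{-1}D-\zeta^{-2}U.$$

For $\rho\ne0,1$, put $\zeta=\rho/(\rho-1)$. The sequences $x^k=\rho^k\xi$ and $y^k=\zeta Bx^k$ satisfy

$$y^k-y^{k-1}=Bx^k,\qquad p^k=\Psi(\zeta)x^k.\tag{2.2}$$

**Lemma 2.1.** *A configuration is stable if and only if $\Psi(\zeta)+Q$ is invertible for all $\zeta\in\mathbb H$ and $Q\succ0$. In that case none of these matrices has an eigenvalue in $(-\infty,0]$.*

*Proof.* In a solution proportional to $\rho^k$, with $\rho\neq0,1$, the multiplier update forces $y^k=\zeta Bx^k$. By (2.2), $\rho$ is therefore an eigenvalue of the iteration exactly when $\Psi(\zeta)+Q$ is singular. The region $|\rho|>1$ corresponds to $\mathbb H\setminus\{1\}$. At $\zeta=1$ the matrix equals $U^\top+\Delta+D+Q$, which is block triangular with positive definite diagonal blocks. For the last assertion, replace $Q$ by $Q+qI$ with $q\ge0$. ∎

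Let $K:=(U-U^\top)/(2\mathrm i)$. This matrix is Hermitian and $\overline K=-K$, so $\lambda_{\max}(K)=\|K\|$. Since $U=\frac12(\Gamma-\Delta)+\mathrm iK$ and $\|\Gamma-\Delta\|\le\|\Gamma\|$, we have

$$\|K\|\le\|U\|\le\|K\|+\tfrac12\|\Gamma\|,\tag{2.3}$$

$$\zeta^2\Psi(\zeta)=(\zeta^3-\tfrac12)\Gamma-\mathrm iK+\zeta D+\tfrac12\Delta.\tag{2.4}$$

In general $\Psi(\zeta)$ is far from normal. Along one curve, however, a suitable objective makes it normal. Using the principal root, set

$$\eta(a):=(\tfrac12+\mathrm ia)^{1/3}.$$

This function maps the strip $|\operatorname{Im}a|<3/8$ conformally into $\mathbb H$. Indeed, there $|\arg\eta|<\pi/6$ and $(\operatorname{Re}\eta)^3\ge\operatorname{Re}(\eta^3)>1/8$. For real $a$, let

$$h(a):=\lambda_{\max}(K-a\Gamma),$$

which is a nonincreasing function of $a$.

**Lemma 2.2.** *For each $a\in\mathbb R$ there is a constant $c_a$, depending only on $a$, with the following property. Every configuration admits $Q_a\succeq0$ with $\|Q_a\|\le c_a\|\Delta\|$ such that $\eta(a)^2\big(\Psi(\eta(a))+Q_a\big)$ has an eigenvalue within $c_a\|\Delta\|$ of $\eta(a)-\mathrm ih(a)$.*

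*Proof.* Write $\eta=\eta(a)$. By (2.4), the Hermitian part of $\eta^2\Psi(\eta)$ is $(\operatorname{Re}\eta)I+\sigma\Delta$. Here $\sigma=\frac12-\operatorname{Re}\eta$ for 2SFPPA, and $\sigma=\frac12$ for the implicit algorithm. Since $\operatorname{Re}(\eta^2)>0$, the matrix

$$Q_a:=\frac{|\sigma|\|\Delta\|I-\sigma\Delta}{\operatorname{Re}(\eta^2)}$$

is positive semidefinite. With this choice,

$$\eta^2(\Psi(\eta)+Q_a)=(\eta+|\sigma|\|\Delta\|)I-\mathrm i(K-a\Gamma+E),$$

where $E$ is real symmetric and $\|E\|$ is at most $\|\Delta\|$ times a constant depending on $a$. The largest eigenvalue of $K-a\Gamma+E$ differs from $h(a)$ by at most $\|E\|$. ∎

## 3. A Converse to Condition-M

In this section we show that the eigenvalue found in Lemma 2.2 cannot be large in a stable configuration. We follow the whole spectrum by subharmonic functions, which keeps all estimates independent of the dimension.

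Two classical results are needed; both can be found in [12].

* *Vesentini's theorem.* The logarithm of the spectral radius of a holomorphic matrix function is subharmonic.
* *The two-constants theorem.* Let $u$ be subharmonic on a bounded domain $\Omega$ and continuous on $\overline\Omega$. Suppose that $u\le M$ on $\overline\Omega$ and $u\le M'$ on a compact set $J\subset\partial\Omega$. Then $u(\zeta)\le\omega M'+(1-\omega)M$, where $\omega$ is the harmonic measure of $J$ at $\zeta$.

**Lemma 3.1.** *Let $F$ be a holomorphic matrix function on $\Omega$ whose spectra lie in an open set $V$, and let $g$ be holomorphic on $\Omega\times V$. Then*

$$\zeta\mapsto\max\{\operatorname{Re}g(\zeta,\lambda):\lambda\in\operatorname{spec}F(\zeta)\}$$

*is continuous and subharmonic.*

*Proof.* By the spectral mapping theorem, this is the logarithm of the spectral radius of the invertible holomorphic matrix function $\exp g(\zeta,F(\zeta))$. ∎

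We first deal with the diagonal blocks. The constant below is the one-block constant of [5].

**Lemma 3.2.** *A stable configuration of 2SFPPA satisfies $\|\Delta\|\le4/3$.*

*Proof.* Suppose that the block $\Delta_j$ has an eigenvalue $\delta>4/3$. Let $Q$ have $j$-th block $I/N$ and all other blocks $NI$. Divide every block row of $\Psi(\zeta)+Q$ except the $j$-th by $N$. As $N\to\infty$, the determinant tends locally uniformly to

$$\det\big(\zeta\Delta_j+\zeta^{-1}(I-\Delta_j)\big).$$

This limit equals $1$ at $\zeta=1$ and vanishes at $\sqrt{1-1/\delta}\in\mathbb H$. Hurwitz's theorem now contradicts Lemma 2.1. ∎

The next proposition is the main step.

**Proposition 3.3.** *There is an absolute constant $C_0$ such that every stable configuration satisfies*

$$\|\Gamma\|+\|K\|\le C_0(1+\|\Delta\|).$$

*Proof.* Suppose not. Then there are stable configurations, indexed by $l$, for which $R_l:=\|\Gamma_l\|+\|K_l\|$ satisfies $R_l/(1+\|\Delta_l\|)\to\infty$. Their dimensions may vary. Put

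$$\mu(a):=\limsup_{l\to\infty}h_l(a)/R_l.$$

We shall show that $\mu(a)\le0$ for every real $a$, and then that this is impossible.

*Step 1: a consequence of $\mu(a)>0$.* Fix $a$ with $\mu(a)>0$, and let

$$F_l(\zeta):=\big(\Psi_l(\zeta)+Q_{a,l}+I\big)/R_l.$$

By Lemma 2.1, its eigenvalues have arguments in $(-\pi,\pi)$ throughout $\mathbb H$. By (2.4),

$$\zeta^2F_l(\zeta)=(\zeta^3-\tfrac12)\Gamma_l/R_l-\mathrm iK_l/R_l+o(1)\tag{3.1}$$

in norm, locally uniformly on $\mathbb H$. By Lemma 2.2, along a subsequence, $F_l(\eta(a))$ has an eigenvalue tending to $-\mathrm i\mu(a)/\eta(a)^2$. This limit is nonzero, and its argument is

$$\psi(a):=-\tfrac\pi2-2\arg\eta(a)\in(-\tfrac{5\pi}6,-\tfrac\pi6).$$

Let $\Omega$ be a bounded domain containing $\eta(a)$, with $\overline\Omega\subset\mathbb H$. Let $J\subset\partial\Omega$ be compact, with harmonic measure $\omega$ at $\eta(a)$. A *limit pair on $J$* is a subsequential limit $(\zeta,\lambda)$, with $\lambda\ne0$, of pairs $\zeta_l\in J$, $\lambda_l\in\operatorname{spec}F_l(\zeta_l)$. We claim that if $\theta>-\pi$ and every limit pair on $J$ satisfies $\theta\le\arg\lambda<\pi$, then

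$$\psi(a)\ge\omega\theta-(1-\omega)\pi.\tag{3.2}$$

To see this, let $M$ bound all $\|F_l\|$ on $\overline\Omega$. For $\delta>0$, the function

$$u_l(\zeta):=\max\{\delta\log(|\lambda|/M)-\arg\lambda:\lambda\in\operatorname{spec}F_l(\zeta)\}$$

is subharmonic by Lemma 3.1, and $u_l\le\pi$ on $\overline\Omega$. Moreover, $\limsup_l\max_Ju_l\le-\theta$. Indeed, eigenvalues tending to zero give values tending to $-\infty$, and all other limits are covered by the hypothesis. The two-constants theorem at $\eta(a)$ gives

$$\delta\log\frac{\mu(a)}{M|\eta(a)|^2}-\psi(a)\le-\omega\theta+(1-\omega)\pi.$$

Letting $\delta\to0$ proves (3.2).

*Step 2: $\mu(a)\le0$ for large $a$.* Take

$$\Omega:=\{\zeta:L^{-1}<|\zeta|/|\eta(a)|<L,\ \ 0<\arg\zeta<\pi/3\},$$

and let $J$ be its side on the ray $\arg\zeta=\pi/3$. The logarithm maps $\Omega$ onto a rectangle. The harmonic measure of $J$ at the center tends to $1/2$ as $L\to\infty$, so we may fix $L$ for which it exceeds $1/3$. As $a\to\infty$, we have $|\eta(a)|\to\infty$ and $\arg\eta(a)\to\pi/6$. Hence $\overline\Omega\subset\mathbb H$ and $\omega\ge1/3$ for large $a$.

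Suppose that $\mu(a)>0$. On $J$ the number $\zeta^3$ is negative. Testing (3.1) with a unit eigenvector shows that every limit pair on $J$ has $\operatorname{Re}(\zeta^2\lambda)\le0$. This means that $-\pi/6\le\arg\lambda\le5\pi/6$. Thus (3.2) gives $\psi(a)\ge-13\pi/18$. Since $\psi(a)\to-15\pi/18$, this fails for large $a$.

*Step 3: $\mu(a_0)\le0$ implies $\mu(a_0-\frac1{400})\le0$.* Let $a=a_0-\frac1{400}$ and suppose that $\mu(a)>0$. Let $\Omega$ be the image under $\eta$ of the disc $|z-a_0|<\frac14$ slit along $[a_0,a_0+\frac14]$. Let $J$ be the image of the slit. A square root maps the slit disc onto a half-disc and gives

$$\omega=1-\tfrac4\pi\arctan\tfrac1{10}>\tfrac34.$$

At a point $\zeta=\eta(a')$ of $J$, formula (3.1) reads

$$\zeta^2F_l(\zeta)=\mathrm i(a'\Gamma_l-K_l)/R_l+o(1).$$

Here $a'\Gamma_l-K_l\succeq-h_l(a_0)I$, because $a'\ge a_0$. Since $\mu(a_0)\le0$, every limit pair on $J$ has $\zeta^2\lambda\in\mathrm i(0,\infty)$, and so $\pi/6<\arg\lambda<5\pi/6$. Now (3.2) gives $\psi(a)\ge-\pi/8$, which contradicts $\psi(a)<-\pi/6$.

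*Step 4: conclusion.* Steps 2 and 3 and monotonicity give $\mu\le0$ on $\mathbb R$. On the other hand, $\Gamma_l+K_l$ and $\Gamma_l-K_l$ are complex conjugates, so both have largest eigenvalue $h_l(-1)$. Averaging them gives $\|\Gamma_l\|\le h_l(-1)$. Also $\|K_l\|=h_l(0)\le h_l(-1)$. Therefore $\mu(-1)\ge1/2$, a contradiction. ∎

We can now state the converse.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $A$ be any partitioned matrix, let $b\in\operatorname{range}A$, and let $\beta,\alpha_1,\dots,\alpha_s>0$. If $\chi\ge C$, then there are strongly convex quadratic functions $f_i$ for which 2SFPPA diverges geometrically from almost every starting triple.*

*In particular, if 2SFPPA converges for all such objectives, then the step sizes $\alpha_i/C$ satisfy both Condition-M and the Jacobi condition $\|\Gamma\|<1$.*

*Proof.* For a stable configuration, (2.3), Lemma 3.2 and Proposition 3.3 give

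$$\chi\le\|\Delta\|+2(\|K\|+\|\Gamma\|)\le\tfrac43+\tfrac{14}3C_0.$$

Take any larger $C$. Dividing all step sizes by $C$ divides $\chi$ by $C$, and $\chi<1$ implies both (1.3) and $\|\Gamma\|<1$. ∎

For equal step sizes the theorem has a simple form. Let $U_A$ be the strictly block upper triangular part of $A^\top A$. Let $\alpha^*(A)$ be the supremum of the common step sizes for which 2SFPPA converges on all problems with matrix $A$ that meet the assumptions of [8]. Then, for every $A\neq0$,

$$\frac1{\max_i\|A_i\|^2+2\|U_A\|}\le\alpha^*(A)\le\frac C{\max_i\|A_i\|^2+2\|U_A\|}.$$

The left inequality is the result of [8].

## 4. Convergence Analysis for Small Gram Matrices

In this section we enlarge the admissible range of $\|U\|$ when $\|\Gamma\|$ is small. Both algorithms are covered.

### 4.1. Convex Objectives

The analysis in [8] uses only the monotonicity of $\partial f$. We also compare the value of $f$ at each iterate with its values at the preceding iterate and at an average of later iterates. This is a time-domain form of the noncausal multipliers of Zames and Falb [15]. Related multipliers were applied to optimization algorithms in [6].

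**Theorem 4.1.** *Let $0<\epsilon<1$, and suppose that*

$$\|U\|\le1-\epsilon,\qquad\|\Gamma\|\le\epsilon^4/400.$$

*If the Lagrangian of (1.1) has a saddle point, then $(x^k,y^k)$ converges to a saddle point from every starting triple.*

*Proof.* Put $\gamma:=\epsilon^4/400$ and $\theta:=1-\epsilon$. Translate a saddle point to the origin and subtract an affine function from $f$, so that $b=0$ and $f\ge0=f(0)$. Shift the index so that (2.1) holds for all $k\ge0$.

*Step 1: the monotonicity estimate.* Define

$$V_k:=\tfrac12\|y^k\|^2+\tfrac12\langle x^k,Dx^k\rangle-\langle Ur^k,x^k\rangle.$$

Then $V_k\ge\frac12\|y^k\|^2+\frac18\|x^k\|^2-\|r^k\|^2$. Expanding the inequality $\langle p^k,x^k\rangle\le0$ gives

$$V_k-V_{k-1}+\tfrac12\|Bx^k\|^2+\tfrac12\langle r^k,Dr^k\rangle+\langle Ur^{k-1},r^k\rangle\le0.$$

The symmetric part of $U$ has norm at most $\gamma/2$, so

$$\langle Ur^{k-1},r^k\rangle\ge-(\tfrac\gamma2+\tfrac14)\|r^k\|^2-\|r^k-r^{k-1}\|^2.$$

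As $D\succeq(1-\gamma)I$, we obtain

$$V_k+\tfrac12\|Bx^k\|^2+\tfrac18\|r^k\|^2\le V_{k-1}+\|r^k-r^{k-1}\|^2.\tag{4.1}$$

Fix $N\ge2$. Below, $c$ denotes constants independent of $N$. Let $\tilde r^k:=r^k$ for $1\le k\le N$, and let $\tilde r^k:=0$ for all other integers $k$. Put $d^k:=\tilde r^k-\tilde r^{k-1}$. Let $X$ and $Y$ be the $\ell^2(\mathbb Z)$ norms of $\tilde r$ and $d$, so that $Y\le2X$. Summing (4.1) over $2\le k\le N$ and using $d^{N+1}=-r^N$, we find

$$\tfrac12\|y^N\|^2+\tfrac18\|x^N\|^2+\tfrac12\sum_{k=2}^N\|Bx^k\|^2+\tfrac18X^2\le Y^2+c.\tag{4.2}$$

*Step 2: an estimate from function values.* For $k\in\mathbb Z$, define

$$\sigma^k:=\sum_{j\ge1}\theta^{j-1}\tilde r^{k+j},\qquad z^k:=\sigma^{k-1}-\sigma^k=\tilde r^k-\epsilon\sigma^k.$$

The $\ell^2$ norm of $\sigma$ is at most $X/\epsilon$, and the $\ell^2$ norm $Z$ of $z$ is at most $2X$. For $0\le k\le N$, let $\bar x^k:=x^k+\sigma^k$. Then $\bar x^N=x^N$, and for $1\le k\le N$,

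$$\bar x^{k-1}=x^k+\theta\sigma^k=\epsilon x^k+\theta\bar x^k,\qquad\bar x^k-\bar x^{k-1}=\epsilon\sigma^k.\tag{4.3}$$

By convexity, every $\bar x^k$ lies in $\operatorname{dom}f$, and

$$\epsilon\big(f(\bar x^k)-f(x^k)\big)\le f(\bar x^k)-f(\bar x^{k-1}).$$

Since $z^k=(x^k-x^{k-1})+\epsilon(x^k-\bar x^k)$ and $-p^k\in\partial f(x^k)$, it follows that

$$\langle p^k,z^k\rangle\le f(x^{k-1})-f(x^k)+f(\bar x^k)-f(\bar x^{k-1}).$$

Summing gives

$$\sum_{k=1}^N\langle p^k,z^k\rangle\le f(x^0).\tag{4.4}$$

We bound the left side from below in two parts. For the multiplier part, summation by parts and (4.3) give

$$\begin{aligned}
\sum_{k=1}^N\langle y^k,Bz^k\rangle
&=\langle y^1,B\sigma^0\rangle+\sum_{k=1}^{N-1}\langle B(\bar x^k-\theta\sigma^{k+1}),B\sigma^k\rangle\\
&\ge\langle y^1,B\sigma^0\rangle-\frac{\|B\bar x^0\|^2}{2\epsilon}-\frac{\gamma X^2}{\epsilon^2}\\
&\ge-2\gamma\epsilon^{-3}X^2-c(1+X).
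\end{aligned}\tag{4.5}$$

Here we used $2\epsilon\langle B\bar x^k,B\sigma^k\rangle\ge\|B\bar x^k\|^2-\|B\bar x^{k-1}\|^2$ and $\|\bar x^0\|^2\le2\|x^0\|^2+2X^2/\epsilon^2$.

Because $z^k=0$ for $k>N$, the remaining part equals

$$\sum_{k\in\mathbb Z}\langle D\tilde r^k-Ud^k,z^k\rangle+\langle Ur^0,z^1\rangle.$$

The last term is at least $-cX$. In the sum, replacing $D$ by $I$ and $U$ by $S:=(U-U^\top)/2$ causes an error of at most $4\gamma X^2$. We also have

$$\tilde r^k=\tfrac{1+\theta}2z^k+\tfrac\epsilon2(\sigma^{k-1}+\sigma^k),\qquad d^k=\theta z^k-z^{k-1}.$$

The products $\langle\sigma^{k-1}+\sigma^k,z^k\rangle$ telescope to zero, and $S$ is skew-symmetric with $\|S\|\le\theta$. Hence

$$\sum_{k\in\mathbb Z}\langle\tilde r^k-Sd^k,z^k\rangle=\tfrac{1+\theta}2Z^2+\sum_{k\in\mathbb Z}\langle Sz^{k-1},z^k\rangle\ge\tfrac\epsilon2Z^2.\tag{4.6}$$

The formula for $d^k$ also gives $Y\le2Z$. Combining this with (4.4)–(4.6), we obtain

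$$Y^2\le48\gamma\epsilon^{-4}X^2+c(1+X)=\tfrac3{25}X^2+c(1+X).$$

*Step 3: convergence.* Since $3/25<1/8$, inequality (4.2) bounds $X$ independently of $N$. It follows that the iterates are bounded, that $\sum_k\|r^k\|^2<\infty$, and that $Bx^k\to0$. The graph of $\partial f$ is closed, so every cluster point is a saddle point by (2.1).

The last term of (4.1) is summable, so $V_k$ converges. Hence $\|y^k\|^2+\langle x^k,Dx^k\rangle$ converges. This holds whichever saddle point is placed at the origin. If we choose a cluster point, the limit is zero. ∎

### 4.2. Quadratic Objectives

The constant $\kappa_*$ arises from the identity

$$\min_{\tau>1}\frac{\tau(\tau^2+1)}{\tau^2-1}=\phi^{5/2}=2\kappa_*.\tag{4.7}$$

Indeed, the derivative has the sign of $\tau^4-4\tau^2-1$, so the minimum is attained at $\tau^2=2+\sqrt5=\phi^3$.

**Theorem 4.2.** *For every $\epsilon>0$ there is $\gamma>0$, depending only on $\epsilon$, with the following property. If $\|\Gamma\|\le\gamma$ and $\|U\|\le\kappa_*-\epsilon$, then the iterates converge linearly to a saddle point for all strongly convex quadratic $f_i$, all $b\in\operatorname{range}A$ and all starting triples.*

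*Proof.* After a translation, $f(x)=\frac12x^\top Qx$ with $Q\succ0$, and $b=0$. The component of $y^k$ in $\ker B^\top$ is constant and has no effect, so we may assume that $B$ has full row rank. The origin is then the only fixed point, and $1$ is not an eigenvalue of the iteration.

Suppose that some other eigenvalue has modulus at least one. As in Lemma 2.1, $(\Psi(\zeta)+Q)\xi=0$ for a unit vector $\xi$ and some $\zeta=u+\mathrm iv$ with $u\ge1/2$. By conjugation we may assume $v\ge0$. Let $g,\delta,d,q,\kappa$ be the values at $\xi$ of the Hermitian forms of $\Gamma,\Delta,D,Q,K$. Testing (2.4) with $\xi$ and separating real and imaginary parts gives

$$q(v^2-u^2)+gu(3v^2-u^2)=ue,\qquad\kappa=v\big(d+2qu+g(3u^2-v^2)\big),\tag{4.8}$$

where $e:=d+(\delta-g)/(2u)\in[1-2\gamma,1+\gamma]$.

Let $\gamma\le1/8$. The first equation forces $u^2<3v^2$. If $v^2\le3u^2$, the second gives $\kappa\ge dv\ge v/2$. If $v^2>3u^2$, the first gives $g(3v^2-u^2)\le e$, and the second then gives $\kappa\ge v(d-e/3)\ge v/2$. Since $\kappa\le\|U\|<2$, in both cases $v<4$ and $u<7$.

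The first equation now reads $q(v^2-u^2)=u(1+O(\gamma))$, with an absolute implied constant. For small $\gamma$ we conclude that $\tau:=v/u>1$ and

$$\kappa=u\,\frac{\tau(\tau^2+1)}{\tau^2-1}\,(1+O(\gamma))\ge\kappa_*(1-O(\gamma)).$$

This contradicts $\kappa\le\kappa_*-\epsilon$ once $\gamma$ is small enough. Hence the spectral radius is less than one. ∎

## 5. Sharpness of the Two Thresholds

In this section we show that the constants $1$ and $\kappa_*$ are sharp for every configuration with small $\|\Gamma\|$. The *doubled configuration* is obtained by letting each $A_i$ act on $\mathbb C^{n_i}\cong\mathbb R^{2n_i}$. Doubling changes neither $s$ nor the norms of $A$, $\Gamma$ and $U$.

The following lemma carries an extreme eigenvalue from the curve of Lemma 2.2 to other parts of $\mathbb H$. By an *arc* we mean a nondegenerate compact line segment or circular arc.

**Lemma 5.1.** *Let $u_l$ be continuous subharmonic functions on an open disc or half-plane $\Omega$. Suppose that $u_l\le\kappa+o(1)$ locally uniformly, and that $\max_Eu_l\to\kappa$ for some compact $E\subset\Omega$. Then $\max_Ju_l\to\kappa$ for every arc $J\subset\Omega$.*

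*Proof.* Choose an open disc $\Omega'$ containing $E\cup J$ whose closure lies in $\Omega$. The harmonic measure of $J$ in $\Omega'\setminus J$, extended by $1$ on $J$, is continuous and positive. It is therefore at least some $\omega_0>0$ on $E$. If $\max_Ju_l\le\kappa-\delta$ along a subsequence, with $\delta>0$, then the two-constants theorem gives $\max_Eu_l\le\kappa-\omega_0\delta+o(1)$ along it. This is a contradiction. ∎

The objective in part (ii) below is fitted to a spiral that turns through a right angle at each step. The idea of fitting a convex function to a rotating orbit comes from the heavy-ball counterexamples in [4].

**Theorem 5.2.** *For every $\epsilon>0$ there is $\gamma>0$, depending only on $\epsilon$, such that every configuration with $\|\Gamma\|\le\gamma$ has the following properties.*

*(i) If $\|U\|\ge\kappa_*+\epsilon$, then the configuration is unstable.*

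*(ii) If $\|U\|\ge1+\epsilon$, then the doubled configuration has a geometrically growing orbit for $b=0$ and some strongly convex functions $f_i$, each a maximum of at most two quadratic forms.*

*Proof.* Suppose that one of the assertions fails along a sequence of configurations with $\|\Gamma_l\|\to0$. These configurations are stable, because instability implies the conclusions of both (i) and (ii). By Proposition 3.3 and (2.3), we may assume that $\|K_l\|$ and $\|U_l\|$ tend to the same finite limit $\kappa$.

Let $Q_l$ be $I/l$ plus the matrix given by Lemma 2.2 for $a=0$. Then $Q_l\succ0$ and $\|Q_l\|\to0$. By (2.4),

$$W_l(\zeta):=\mathrm i\big(\zeta^2(\Psi_l(\zeta)+Q_l)-\zeta I\big)=K_l+o(1)$$

locally uniformly on $\mathbb H$. Thus the eigenvalues $w$ of $W_l(\zeta)$ lie within $o(1)$ of $[-\kappa,\kappa]$. The corresponding eigenvalues of $\Psi_l(\zeta)+Q_l$ are

$$\Lambda(\zeta,w):=\zeta^{-1}-\mathrm iw\zeta^{-2}.$$

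By Lemma 2.2, $W_l(\eta(0))$ has an eigenvalue tending to $\kappa$. Applying Lemmas 3.1 and 5.1 to $\max\operatorname{Re}\operatorname{spec}W_l$ yields the following fact:

$$\text{every arc }J\subset\mathbb H\text{ contains points }\zeta_l\text{ at which }W_l\text{ has eigenvalues }w_l\to\kappa.\tag{5.1}$$

(i) Here $\kappa>\kappa_*$. Put $u:=\kappa/\phi^{5/2}>1/2$, $v:=\phi^{3/2}u$ and $\zeta_*:=u+\mathrm iv$. With $q:=u/(v^2-u^2)>0$, identity (4.7) gives $q\zeta_*^2+\zeta_*=\mathrm i\kappa$. In other words,

$$\Lambda(\zeta_*,\kappa)=-q<0.$$

Since $\Lambda(\zeta_*,0)$ is not real, the segment $\Lambda(\zeta_*,[-\kappa,\kappa])$ meets the real axis only at $-q$. Hence, on a small disc $\Omega$ about $\zeta_*$ and for large $l$, the spectrum of $\Psi_l+Q_l$ avoids $[0,\infty)$. By stability it also avoids $(-\infty,0]$. The sign of the imaginary part is locally constant on $\mathbb C\setminus\mathbb R$, so Lemma 3.1 shows that

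$$u_l(\zeta):=\max\{\operatorname{Re}w+\operatorname{sgn}\operatorname{Im}\Lambda(\zeta,w):w\in\operatorname{spec}W_l(\zeta)\}$$

is continuous and subharmonic on $\Omega$. Also $u_l\le\kappa+1+o(1)$.

By the open mapping theorem, $\Omega$ contains arcs $J_+$ and $J_-$ on which $\operatorname{Im}\Lambda(\cdot,\kappa)$ is positive and negative, respectively. By (5.1), $\max_{J_+}u_l\to\kappa+1$. Lemma 5.1 then gives $\max_{J_-}u_l\to\kappa+1$. So there are $\zeta_l\in J_-$ and $w_l\to\kappa$ with $\operatorname{Im}\Lambda(\zeta_l,w_l)>0$. This contradicts the choice of $J_-$.

(ii) Here $\kappa>1$. For $0<\tau<1$, the point $\zeta=1/(1-\mathrm i\tau)$ lies in $\mathbb H$ and corresponds to $\rho=-\mathrm i/\tau$. As $\tau\to1$,

$$-\Lambda(\zeta,\kappa)\to2\kappa-1+\mathrm i,$$

which lies in the open sector $\operatorname{Re}\nu>|\operatorname{Im}\nu|$. Apply (5.1) to an arc of such points with $\tau$ close to $1$. For large $l$, which we now omit, we obtain such a point $\zeta$, a vector $\xi\ne0$ and a number $\nu$ with

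$$(\Psi(\zeta)+Q)\xi=-\nu\xi,\qquad\operatorname{Re}\nu>|\operatorname{Im}\nu|.$$

Write $\xi_j$ and $Q_{jj}$ for the blocks of $\xi$ and $Q$. For $x\in\mathbb C^{n_j}$, let $\ell_j(x):=(\nu\xi_j)^*x$ and

$$f_j(x):=\tfrac12x^*Q_{jj}x+\frac{\max\{(\operatorname{Re}\ell_j(x))^2,(\operatorname{Im}\ell_j(x))^2\}}{2\|\xi_j\|^2\operatorname{Re}\nu}.$$

The second term is omitted if $\xi_j=0$. These functions are strongly convex. At $x=\xi_j\neq0$ the first entry of the maximum is strictly the larger, so in all cases $\nabla f_j(\xi_j)=Q_{jj}\xi_j+\nu\xi_j$.

For real or purely imaginary $t$ we have $f_j(tx)=|t|^2f_j(x)$, and hence $\nabla f_j(t\xi_j)=t\nabla f_j(\xi_j)$. Every power of $\rho$ is real or purely imaginary. Therefore $x^k:=\rho^k\xi$ satisfies

$$\nabla f(x^k)=(Q+\nu I)x^k=-\Psi(\zeta)x^k.$$

By (2.2), the pairs $(x^k,\zeta Bx^k)$ form an orbit of (2.1). This orbit grows like $\tau^{-k}$, contrary to the assumed failure of (ii). ∎

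## 6. Specific Constraint Matrices

In this section we apply the preceding results to the worst matrices with $s$ blocks and to a small example.

### 6.1. The Worst Case for a Given Number of Blocks

The norm of triangular truncation on $s\times s$ matrices is asymptotic to $(\log s)/\pi$ [1, 10]. We need the version for positive semidefinite block matrices. It follows by the same classical arguments, which we include.

**Lemma 6.1.** *Let $T_s$ be the supremum of $\|U_A\|$ over all matrices with $s$ blocks and $\|A\|\le1$. Then $T_s=\frac{\log s}{2\pi}+O(1)$.*

*Proof.* Let $\theta_l:=(2l-1)\pi/s$ for $1\le l\le s$. For integers $p\ge1$,

$$\cot(\theta/2)\sin p\theta=1+2\sum_{j=1}^{p-1}\cos j\theta+\cos p\theta.$$

Since $\sum_l\cos j\theta_l=0$ for $0<j<s$, it follows that

$$\operatorname{sgn}p=\frac1s\sum_{l=1}^s\cot(\theta_l/2)\sin p\theta_l\qquad(|p|<s).$$

The matrix $U_A-U_A^\top$ is obtained from $A^\top A-\frac12I$ by multiplying block $(j,k)$ by $\operatorname{sgn}(k-j)$. Blockwise multiplication by $e^{\mathrm i(k-j)\theta}$ is a unitary conjugation, so blockwise multiplication by $\sin((k-j)\theta)$ is a contraction. Therefore

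$$\|U_A-U_A^\top\|\le\frac1{2s}\sum_{l=1}^s|\cot(\theta_l/2)|=\frac{\log s}\pi+O(1).$$

The upper bound follows from (2.3).

For the lower bound, let $G$ be the $s\times s$ Toeplitz matrix with $G_{jj}=\frac12$ and $G_{jk}=\mathrm i/(2\pi(k-j))$ for $j\ne k$. Its symbol is $\theta/(2\pi)$ on $[0,2\pi)$, so $0\preceq G\preceq I$. Regard $A=G^{1/2}$ as a real matrix with $s$ blocks of two columns. Testing the strictly upper triangular part of $G$ with the all-ones vector gives

$$\|U_A\|\ge\frac1s\sum_{p=1}^{s-1}\frac{s-p}{2\pi p}=\frac{\log s}{2\pi}+O(1).\qquad∎$$

**Theorem 6.2.** *Fix either algorithm. Let $\alpha_s^{\rm cvx}$ be the supremum of the common step sizes for which it converges, from every starting triple, on all problems (1.1) with $s$ blocks, $\|A\|\le1$ and a saddle point. Define $\alpha_s^{\rm quad}$ in the same way for strongly convex quadratic objectives. Then, as $s\to\infty$,*

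$$\alpha_s^{\rm cvx}\sim\frac{2\pi}{\log s},\qquad\alpha_s^{\rm quad}\sim\frac{\pi\phi^{5/2}}{\log s}.$$

*Proof.* Let $\kappa=1$ in the first case and $\kappa=\kappa_*$ in the second, and fix $0<\epsilon<1$.

If $\alpha\le(\kappa-\epsilon)/T_s$, then $\|U\|\le\kappa-\epsilon$ and $\|\Gamma\|=O(1/\log s)$. For large $s$, Theorem 4.1 or Theorem 4.2 gives convergence.

If $\alpha\ge(\kappa+2\epsilon)/T_s$, take a nearly extremal matrix in Lemma 6.1 and scale it down until $\|U\|=\kappa+\epsilon$. Again $\|\Gamma\|=O(1/\log s)$, uniformly in $\alpha$. For large $s$, Theorem 5.2 gives a divergent problem in the class.

Thus the supremum is $(\kappa+o(1))/T_s$, and Lemma 6.1 completes the proof. ∎

On the same problems the Jacobi-type method converges for every $\alpha<1$. By Theorem 3.4, the safe step sizes of 2SFPPA never exceed those of the Jacobi-type method by more than a constant factor. By Theorem 6.2, they can be smaller by a factor of order $\log s$.

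### 6.2. The Step Sizes of Linearized ADMM

The rule $\alpha_i\|A_i\|^2<1$ is sufficient for linearized ADMM with two blocks. It is not sufficient for 2SFPPA, even with two blocks. Let $A_1,A_2\in\mathbb R^2$ be unit vectors with $(A_1^\top A_2)^2=8/9$, and let $\alpha_1=\alpha_2=1$. Then $D=0$ and

$$\det\big(\zeta^2\Psi(\zeta)\big)=\tfrac19\zeta^3(\zeta^3+8).$$

The zero $\zeta=1+\mathrm i\sqrt3$ lies in $\mathbb H$ and corresponds to $|\rho|=2/\sqrt3$. By Hurwitz's theorem, a zero remains in $\mathbb H$ when the step sizes are slightly below $1$ and a small $Q\succ0$ is added. This does not conflict with the experiments in [8], which concern one particular matrix and objective. It shows that the step-size rule used there is not safe in general.

## 7. Conclusions

For every constraint matrix, the step-size bound of Li, Xu and Zhang for 2SFPPA is optimal up to an absolute factor among bounds that hold for all objectives. Strongly convex quadratic objectives already show this. As $\|\Gamma\|\to0$, the best factor is $2$ for convex problems with complex variables allowed, and $\phi^{5/2}$ for strongly convex quadratic problems. The logarithmic loss against the Jacobi-type method therefore belongs to the algorithm itself.

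Two limitations remain. The proof of Theorem 3.4 gives no numerical value for $C$. The sharp thresholds are asymptotic: by Lemma 6.1, a small $\|\Gamma\|$ together with $\|U\|\approx1$ requires many blocks. The best value of $C$ and the exact thresholds for a fixed number of blocks are not determined here.

## References

[1] J. R. Angelos, C. C. Cowen and S. K. Narayan, *Triangular truncation and finding the norm of a Hadamard multiplier*, Linear Algebra Appl., 170 (1992).

[2] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011).

[3] C. Chen, B. He, Y. Ye and X. Yuan, *The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent*, Math. Program., 155 (2016).

[4] B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

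[5] B. He, F. Ma and X. Yuan, *Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems*, IMA J. Numer. Anal., 40 (2020).

[6] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016).

[7] Q. Li, L. Shen, Y. Xu and N. Zhang, *Multi-step fixed-point proximity algorithms for solving a class of optimization problems arising from image processing*, Adv. Comput. Math., 41 (2015).

[8] Q. Li, Y. Xu and N. Zhang, *Two-step fixed-point proximity algorithms for multi-block separable convex problems*, arXiv:1601.01852.

[9] Y. Malitsky and M. K. Tam, *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim., 30 (2020).

[10] R. Mathias, *The Hadamard operator norm of a circulant and applications*, SIAM J. Matrix Anal. Appl., 14 (1993).

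[11] P. Oswald, *On the convergence rate of SOR: a worst case estimate*, Computing, 52 (1994).

[12] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[13] Y. Shehu, *The sharp step-size constant for one-call reflection splittings on monotone inclusions*, arXiv:2609.18373.

[14] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, arXiv:1604.07130.

[15] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6 (1968).
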